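# Blind Ptychography: The Critical Aperture of an Irregular Scan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind ptychography is analyzed for a fixed scan of arbitrary shape as the size of the mask varies. For almost every scan, and at all fine pixel sizes, the ambiguities are shown to disappear together at one critical aperture.

Below it, the number of undetermined parameters is proportional to the number of mask pixels. Above it, if the blocks are connected by overlaps, only the ambiguities of the lattice generated by the scan remain. This holds for every nonvanishing mask and almost every object, with no prior on the mask.

Consequently, a random scan of $Q$ positions in the second regime gives uniqueness with limiting probability $1/(\zeta(Q-1)\zeta(Q-2))$. A generic scan has reached its critical aperture once one exposure is covered by the others. For the Fermat spiral with a circular mask, the critical mean coverage away from the center is $2\pi/\sqrt5$.

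## 1. Introduction

In blind ptychography an unknown mask is moved across an unknown object, and both are to be recovered from the diffraction patterns [15]. Two rules guide the design of the scan: avoid regular grids, and let adjacent exposures overlap generously [4]. Irregular scans such as the Fermat spiral [11] are in common use, but rigorous results mostly concern regular scans and their perturbations.

Fannjiang [6] classified the ambiguities of the raster scan and removed them by small perturbations at about 50% overlap. Generic uniqueness for equispaced scans in one dimension was proved in [1, 2].

The closest work is that of Fannjiang and Chen [7]. They reduced uniqueness to a *phase drift equation* and solved it for *mixing schemes*, which are defined by integer relations among triples of positions together with covering conditions. They also exhibited two obstructions. The positions may lie on a coarse lattice. Or a part of the mask may never land on an area lit by another exposure, which creates a *singly covered invariant region*.

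A wide gap separates these sufficient conditions from these counterexamples, and it suggests the following question. *Fix an irregular scan and let the mask grow. How does the ambiguity disappear?* One might expect several stages, in which the moduli, the continuous phase ambiguities, the isolated false solutions and the twin images are settled one after another. We show that for almost every scan there is a single stage. The two obstructions of [7], with the second suitably generalized, are the only ones.

### 1.1. Inherent and lattice ambiguities

Fix a norm on $\mathbb R^2$, and put $W_R=\{x:\|x\|<R\}$ and $B(c,r)=c+W_r$. The maximum norm gives square apertures and the Euclidean norm gives circular ones.

A *scan* $\mathcal T=(t_0,\dots,t_{Q-1})$ is a list of distinct points of $\mathbb R^2$ with $t_0=0$. Its *steps* are the vectors $t_j-t_k$, $j\ne k$. Its *overlap graph* $\Gamma_R$ joins $j$ and $k$ when $\|t_j-t_k\|<2R$.

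Let $\varepsilon$ be the pixel size and $\mathbb G=\varepsilon\mathbb Z^2$. The set $\mathbb L$ of pixels is $\mathbb G$ or, to allow masks of even width, $\mathbb G+(\varepsilon/2,\varepsilon/2)$. A *$\delta$-realization* of $\mathcal T$ consists of a pixel size $\varepsilon\le\delta$ and positions $s_j\in\mathbb G$ with $s_0=0$ and $\|s_j-t_j\|\le\delta$.

The mask $\mu$ is a nonvanishing function on $\mathcal M^0=W_R\cap\mathbb L$. The object $f$ is a function on $\mathcal M=\bigcup_j(\mathcal M^0+s_j)$, with no periodic boundary condition. The data are the Fourier intensities, at all frequencies, of the exit waves

$$\psi_j(x)=\mu(x)f(x+s_j),\qquad x\in\mathcal M^0 .$$

Let $\Lambda\subseteq\mathbb G$ be the group generated by the $s_j$. Take $\theta\in\mathbb R$, $r\in\mathbb R^2$ and a nonvanishing $\Lambda$-periodic function $p$ on $\mathbb L$. The pair

$$\nu(x)=\mu(x)\,e^{-\mathrm ir\cdot x}/p(x),\qquad g(y)=f(y)\,e^{\mathrm i\theta+\mathrm ir\cdot y}\,p(y)\tag{1}$$

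has exit waves $e^{\mathrm i\theta+\mathrm ir\cdot s_j}\psi_j$, and hence the same data as $(\mu,f)$. We call (1) the *lattice ambiguities*. Those with constant $p$ are the *inherent ambiguities*. A realization is *complete* if, for every nonvanishing mask and almost every object, only the inherent ambiguities occur.

### 1.2. Contributions

We attach to each scan a number $R_c$, its critical aperture. For almost every scan, and all sufficiently fine realizations, we prove the following dichotomy.

* If $R<R_c$, there are at least $c\varepsilon^{-2}$ independent ambiguities (Theorem 3.1).
* If $R>R_c$ and $\Gamma_R$ is connected, every solution has the form (1). The realization is then complete exactly when $\Lambda=\mathbb G$ (Theorem 4.5).

Neither the mixing property nor the mask phase constraint of [7] is assumed. The dichotomy gives the limiting probability that a random scan is complete (Theorem 5.1). It also gives a sufficient condition that is visible in a drawing of the scan (Theorem 6.2), and a uniqueness theorem for the Fermat spiral (Theorem 7.1).

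In one dimension, the underlying problem is that of Fine and Wilf [8] on functions with several periods; see [14] for multidimensional versions. Systems of partial translations of the line split into finite and minimal parts, and shrinking the domain is a standard device in that theory [9]. The number $R_c$ is a planar analogue of the connecting thickness of a discrete plane [3]. These ideas motivate our argument, which is otherwise self-contained apart from the classical results quoted below.

Section 2 defines $R_c$. Sections 3 and 4 treat the two sides of the threshold, and Sections 5–7 contain the applications. The twin images are removed in Appendix A.

## 2. Phase drift equation and critical aperture

Following [7], we say that $(\nu,g)$ satisfies *local uniqueness* if

$$\nu(x)g(x+s_j)=e^{\mathrm i\theta_j}\psi_j(x),\qquad x\in\mathcal M^0,\tag{2}$$

for some real *block phases* $\theta_j$. For nonvanishing $f$, write $\nu=\mu e^{-a}$ and $g=fe^{h}$. Then (2) becomes

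$$h(x+s_j)=a(x)+\vartheta_j,\qquad x\in\mathcal M^0,\tag{3}$$

in the group $\mathbb C/2\pi\mathrm i\mathbb Z$, with $\vartheta_j=\mathrm i\theta_j$. We shall consider (3) with values in any abelian group $G$. Eliminating $h$ gives the phase drift equation on the mask:

$$a(x+s_j-s_k)=a(x)+\vartheta_j-\vartheta_k\qquad\text{if } x,\ x+s_j-s_k\in\mathcal M^0.\tag{4}$$

Conversely, each solution of (4) defines $h$ through (3).

An *$R$-chain* is a finite sequence in $W_R$ whose increments are steps of $\mathcal T$. The *orbit* $O_R(x)$ is the set of points joined to $x\in W_R$ by $R$-chains. Orbits of pixels are defined in the same way, using the steps $s_j-s_k$.

Call a set *thin* if it lies in finitely many parallel lines. The **critical aperture** is

$$R_c=R_c(\mathcal T)=\sup\{R:\ O_R(x)\text{ is thin for some }x\in W_R\}\in(0,\infty].$$

It depends only on the steps, and adding positions cannot increase it. Since $O_R(0)=\{0\}$ when no step is shorter than $R$,

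$$R_c\ge\min_{j\ne k}\|t_j-t_k\|.\tag{5}$$

If $\mathcal T$ lies on two parallel lines, all orbits are thin and $R_c=\infty$. This is always so for $Q\le3$.

**Lemma 2.1.** *Let $0<R<R'$ and $x'\in W_{R'}$. Put $x=(R/R')x'$ and $u=x'-x$. Then*

$$x\in W_R,\qquad \kappa:=R'-R-\|u\|>0,\qquad O_R(x)+u\subseteq O_{R'}(x').$$

*Hence thin orbits exist for every $R<R_c$ and for no $R>R_c$.*

*Proof.* We have $\|u\|=(1-R/R')\|x'\|<R'-R$. So translation by $u$ takes $R$-chains to $R'$-chains. ∎

Call $d_1,\dots,d_k\in\mathbb R^2$, $k\ge2$, *nonresonant* if the numbers $\det(d_i,d_j)$, $i<j$, are linearly independent over $\mathbb Q$.

**Lemma 2.2.** *Nonresonant vectors are independent over $\mathbb Z$. Every coset of the group they generate meets every bounded line segment in a finite set.*

*Proof.* If $v,w\in\mathbb Z^k$ are linearly independent, then

$$\det\Big(\sum v_id_i,\sum w_jd_j\Big)=\sum_{i<j}(v_iw_j-v_jw_i)\det(d_i,d_j)\ne0 .$$

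Thus no nontrivial integer combination vanishes, and each line through the origin meets the group in a cyclic subgroup. ∎

A scan is *transversal* if no step is parallel to a segment contained in $\partial W_1$. This is automatic for the disc. A scan is **generic** if it is transversal, $Q\ge4$, and $t_1,\dots,t_{Q-1}$ are nonresonant. A convex curve has at most countably many edge directions, so almost every scan with $Q\ge 4$ is generic.

By Lemma 2.2, the thin orbits of a generic scan are exactly its finite orbits. The singly covered invariant regions of [7] correspond to orbits with one point.

## 3. Ambiguities below the critical aperture

**Theorem 3.1.** *Let $\mathcal T$ be generic and $R<R_c$. There are $\delta,c>0$ such that, for every $\delta$-realization, $\mathcal M^0$ has at least $c\varepsilon^{-2}$ orbits. For every $(\mu,f)$, multiplying $\mu$ by an arbitrary nonzero constant on each orbit can be compensated by a change of $f$ that leaves all exit waves unchanged.*

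*Proof.* Choose $R'\in(R,R_c)$ and a finite orbit $O_{R'}(x')$, and let $x,u,\kappa$ be as in Lemma 2.1. Let $e_1,\dots,e_{Q-1}$ be the standard basis of $\mathbb Z^{Q-1}$ and put $e_0=0$. Define homomorphisms by $\pi e_j=t_j$ and $\pi'e_j=s_j$. Since $\pi$ is injective,

$$S=\{v\in\mathbb Z^{Q-1}:x'+\pi v\in O_{R'}(x')\}$$

is finite. Let $\partial S$ be the finite set of vectors $v+e_j-e_k\notin S$ with $v\in S$. For $w\in\partial S$ we have $\|x'+\pi w\|\ge R'$, and therefore $\|x+\pi w\|\ge R+\kappa$.

Take $\delta$ so small that $\|\pi'w-\pi w\|<\kappa/2$ on $\partial S$. If $y$ is a pixel in $W_R\cap B(x,\kappa/2)$, then $y+\pi'w\notin W_R$ for all $w\in\partial S$. By induction along a chain, the orbit of $y$ lies in $y+\pi'S$ and has at most $|S|$ points. For small $\delta$ there are at least $c'\varepsilon^{-2}$ such pixels, which proves the count.

Any function $a$ that is constant on orbits solves (4) with all $\vartheta_j=0$. The pair $(\mu e^{-a},fe^h)$ then has the same exit waves as $(\mu,f)$. ∎

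These ambiguities can be arbitrarily small, so the mask phase constraint of [7] does not remove them.

## 4. Global uniqueness above the critical aperture

An orbit that is not thin returns close to itself in two directions. A slight enlargement of the aperture turns these returns into periods of $a$ on a whole ball, and periods spread from ball to ball.

Call $z\in\mathbb G$ a *drift period* of $b:\mathbb L\to G$ if $b(\cdot+z)-b$ is constant. The constant is the *drift*. Drift periods form a group, on which the drift is a homomorphism. Call $b$ *$\eta$-regular* if it has two linearly independent drift periods of norm less than $\eta$. In the next lemma, balls are intersected with $\mathbb L$.

**Lemma 4.1.**

1. *If $b$ is $\eta$-regular, $z\in\mathbb G$, and $b(\cdot+z)-b$ is constant on a ball of radius $\eta$, then $z$ is a drift period of $b$.*
2. *Two $\eta$-regular functions that agree on a ball of radius $2\eta$ are equal.*
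3. *Let $z_1,z_2\in\mathbb G$ be independent and of norm less than $\eta$. If $a(\cdot+z_1)-a$ and $a(\cdot+z_2)-a$ are defined and constant on $B(c,5\eta)$, then $a$ agrees on $B(c,3\eta)$ with an $\eta$-regular function.*

*Proof.* For independent $z_1,z_2$ of norm less than $\eta$, the ball $B(c,\eta)$ contains the fundamental parallelogram

$$P=c+[-\tfrac12,\tfrac12)z_1+[-\tfrac12,\tfrac12)z_2 .$$

(1) If $z_1,z_2$ are drift periods of $b$, they are ordinary periods of $b(\cdot+z)-b$. This function is constant on a fundamental parallelogram, and hence everywhere.

(2) By (1), the two short drift periods of one function are drift periods of the other, with the same drifts. The difference of the functions is therefore periodic, and it vanishes on a fundamental parallelogram.

(3) Extend $a|_P$ to a function $b$ with drift periods $z_1,z_2$ and the given constants as drifts. A pixel $y\in B(c,3\eta)$ is congruent to some $y_0\in P$ modulo $\mathbb Zz_1+\mathbb Zz_2$. Join $y_0$ to $y$ by a staircase with increments $\pm z_1,\pm z_2$ that stays within $2\eta$ of the segment $[y_0,y]$. It lies in $B(c,5\eta)$, so $a$ and $b$ have the same increments along it. Hence $a(y)=b(y)$. ∎

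**Lemma 4.2.** *If $\mathcal T$ is transversal and $R>R_c$, there is $R_1<R$ such that every $x\in\overline{W_R}$ satisfies $\|x+d\|\le R_1$ for $d=0$ or for some step $d$.*

*Proof.* By compactness it suffices to find, for $\|x\|=R$, a step with $\|x+d\|<R$. Choose $\lambda<1$ with $\lambda R>R_c$. No orbit in $W_{\lambda R}$ is a single point, and there are finitely many steps. Passing to the boundary gives a step with $\|\lambda x+d\|\le\lambda R$.

Thus $x+d$ is an interior point of the segment $[x,x+d/\lambda]\subseteq\overline{W_R}$. If $\|x+d\|=R$, convexity puts the whole segment in $\partial W_R$, contrary to transversality. ∎

**Proposition 4.3.** *Let $\mathcal T$ be transversal, $R>R_c$, and $\Gamma_R$ connected. There is $\delta>0$ with the following property. For every $\delta$-realization, every abelian group $G$ and every $G$-valued solution of (3), the function $a$ extends to $b:\mathbb L\to G$ with*

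$$b(y+s_j)=b(y)+\vartheta_j-\vartheta_0\qquad\text{for all }y\in\mathbb L\text{ and all }j.\tag{6}$$

*In particular, $s_j\mapsto\vartheta_j-\vartheta_0$ extends to a homomorphism $\rho:\Lambda\to G$, and $h=b+\vartheta_0$ on $\mathcal M$.*

*Proof.* Choose $R_0$ with $\max(R_c,R_1)<R_0<R$ and $\Gamma_{R_0}=\Gamma_R$. Choose $\eta>0$ such that

$$7\eta\le R-R_0,\qquad 2\eta<R_0-\tfrac12\|t_j-t_k\|\quad\text{for all edges } jk \text{ of }\Gamma_R .$$

Cover $W_{R_0}$ by finitely many balls $B(c_i,\eta)$ with $c_i\in W_{R_0}$.

*Step 1: short returns.* The orbit $O_{R_0}(c_i)$ has two linearly independent differences of norm less than $\eta$. Otherwise all such differences lie on one line through the origin. Covering $W_{R_0}$ by finitely many sets of diameter less than $\eta$ would then show that the orbit is thin.

For each of the two differences $z$, fix $R_0$-chains $C$ and $C^+$ from $c_i$ to points $q$ and $q+z$. Let $L\ge1$ bound the lengths of all these chains, for all $i$. Replace each step $t_j-t_k$ by $s_j-s_k$. Let $z'\in\Lambda$ be the new total displacement of $C^+$ minus that of $C$, so that $\|z'-z\|\le4L\delta$.

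Choose $\delta$ so small that $2L\delta<\eta$ and $2\delta<R_0-R_1$, and so that for each $i$ the two vectors $z'$ remain independent and shorter than $\eta$. This choice depends only on $\mathcal T$ and $R$.

*Step 2: a regular extension.* Let $y\in B(c_i,5\eta)$ be a pixel. Follow the new steps of $C^+$ from $y$, and the new steps of $C$ from $y+z'$. The two chains end at the same pixel. Each stays within $7\eta$ of the original chain, and hence in $\mathcal M^0$.

Summing (4) along both chains shows that $a(y+z')-a(y)$ is a signed sum of the $\vartheta_j$ that does not depend on $y$. By Lemma 4.1(3), $a$ agrees on $B(c_i,3\eta)$ with an $\eta$-regular function $b_i$.

If $B(c_i,\eta)$ meets $B(c_l,\eta)$, then $b_i$ and $b_l$ agree on a ball of radius $2\eta$, so they are equal. Since $W_{R_0}$ is connected, all the $b_i$ are one function $b$, and $a=b$ on $W_{R_0}\cap\mathbb L$.

*Step 3: the steps are drift periods.* Let $jk$ be an edge of $\Gamma_R$. For a pixel $y\in B((t_k-t_j)/2,\eta)$, both $y$ and $y+s_j-s_k$ lie in $W_{R_0}$. By (4) and Lemma 4.1(1), $s_j-s_k$ is a drift period of $b$ with drift $\vartheta_j-\vartheta_k$. Adding these relations along paths in $\Gamma_R$ gives (6).

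*Step 4: the rim.* Let $y\in\mathcal M^0$. By Lemma 4.2, $y+s_j-s_k\in W_{R_0}$ for some $j,k$, possibly equal. Comparing (4) with (6) gives $a(y)=b(y)$. ∎

The same proposition, applied with $G=\mathbb R$, removes the twin images.

**Theorem 4.4.** *Under the assumptions of Proposition 4.3, there is $\delta>0$ such that the following holds for every $\delta$-realization, every nonvanishing $\mu$ and almost every $f$. Each pair $(\nu,g)$ with the same data as $(\mu,f)$ satisfies (2).*

The proof is in Appendix A.

**Theorem 4.5.** *Let $\mathcal T$ be transversal, $R>R_c$, and $\Gamma_R$ connected. There is $\delta>0$ such that, for every $\delta$-realization, every nonvanishing $\mu$ and almost every $f$, the pairs with the same data as $(\mu,f)$ are exactly the lattice ambiguities (1). The realization is complete if and only if $\Lambda=\mathbb G$.*

*Proof.* By Theorem 4.4 we may apply Proposition 4.3 with $G=\mathbb C/2\pi\mathrm i\mathbb Z$ and $\vartheta_j=\mathrm i\theta_j$. The homomorphism $\rho$ takes imaginary values. Evaluating it on a basis of $\Lambda$ gives $r\in\mathbb R^2$ with $\rho(z)=\mathrm ir\cdot z$. Then $p(y)=\exp(b(y)-\mathrm ir\cdot y)$ is $\Lambda$-periodic, and (1) holds with $\theta=\theta_0$.

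If $\Lambda=\mathbb G$, then $p$ is constant. Otherwise two adjacent pixels of $\mathcal M^0$ lie in different cosets of $\Lambda$, and $|p|$ can be chosen nonconstant on $\mathcal M^0$. ∎

For the phase drift equation in the continuum, the dichotomy holds for every scan.

**Corollary 4.6.** *Let $\mathcal T$ be any scan. Consider continuous solutions of (3) with $\mathbb L=\mathbb R^2$, $s_j=t_j$, $G=\mathbb C/2\pi\mathrm i\mathbb Z$ and imaginary $\vartheta_j$. If $R<R_c$, they form an infinite-dimensional family. If $R>R_c$ and $\Gamma_R$ is connected, they are the inherent ambiguities.*

*Proof.* Let $R<R'<R_c$, let $O=O_{R'}(x')$ be thin, and take $x,u,\kappa$ from Lemma 2.1. Put

$$a_0(y)=\min\{\kappa,\operatorname{dist}(y+u,O)\},\qquad y\in W_R .$$

Suppose that $d$ is a step, $y,y+d\in W_R$, $o\in O$ and $\|y+u-o\|<\kappa$. Then $\|o+d\|<R'$, so $o+d\in O$. Hence $a_0(y+d)\le a_0(y)$, and equality follows by symmetry. Now $a_0(x)=0$, while $a_0\not\equiv0$ because $O$ is nowhere dense. The continuous functions of $a_0$ form the required family.

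Let $R>R_c$. Lemma 4.1 and Steps 1–3 apply verbatim with $\mathbb G=\mathbb L=\mathbb R^2$. They hold for any $R_0<R$ close to $R$ and do not use transversality. Since $\eta$ can be arbitrarily small, $\Lambda$ is dense.

By (6), $b$ is continuous, so every vector is a drift period. Thus $b-b(0)$ is a continuous homomorphism whose real part vanishes on $\Lambda$, and it equals $\mathrm ir\cdot y$ for some $r$. Let $R_0\uparrow R$. ∎

Fannjiang and Chen [7, §9] ask whether block phases have an affine profile for schemes that lack global uniqueness. Theorem 4.5 shows that they do above the critical aperture, whatever $\Lambda$ is. The next example shows that they need not in general. It also shows that an intermediate stage can occur for special scans.

**Example 4.7.** Let $k,l\ge2$ be coprime, $\varepsilon=1$ and $m=k+l-1$. In one dimension, take a mask of $m$ pixels and the positions $0,k,k+l$. The graph with edges $\{x,x+k\}$ and $\{x,x+l\}$ has $m-1$ edges, and it is connected by the Fine–Wilf theorem [8]. It is therefore a tree, so (4) is solvable for *all* block phases $\theta_0,\theta_1,\theta_2$.

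Now take the scan $\{0,k,k+l\}^2$ with an $m\times m$ mask, and use these solutions in the first coordinate. There is a single orbit, so (2) determines $|\mu|$ up to scale. Also $\Lambda=\mathbb Z^2$. Yet the block phases are not affine unless $l(\theta_1-\theta_0)=k(\theta_2-\theta_1)$ modulo $2\pi$.

## 5. Random scans

**Theorem 5.1.** *Let $Q\ge4$, and let $(t_1,\dots,t_{Q-1})$ have a probability density. Round each position to the nearest point of $\varepsilon\mathbb Z^2$. For every $R>0$,*

$$\lim_{\varepsilon\to0}\Pr(\text{the realization is complete})=\frac{\Pr(R_c<R\text{ and }\Gamma_R\text{ is connected})}{\zeta(Q-1)\,\zeta(Q-2)} .$$

For $Q=4$, the arithmetic factor is $1/(\zeta(3)\zeta(2))\approx0.506$.

*Proof.* The proof of Theorem 3.1 shows that a finite orbit persists under small real perturbations of a generic scan. So $R_c$ is lower semicontinuous at generic scans, and hence Lebesgue measurable. Since $R_c(\lambda\mathcal T)=\lambda R_c(\mathcal T)$, the set $\{R_c=R\}$ is null. Almost surely, then, $\mathcal T$ is generic, $R_c\ne R$, and no step has norm $2R$.

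If $\Gamma_R$ is disconnected, the blocks of a fine realization split into two disjoint groups. The object can be multiplied by a phase on one group alone, so the realization is incomplete.

Let $E$ be the event in the numerator, and let $\chi_\varepsilon(\mathcal T)$ be the indicator of $\Lambda=\mathbb G$. By Theorems 3.1 and 4.5, almost surely the indicator of completeness equals $1_E\chi_\varepsilon$ for all small $\varepsilon$. Put $k=Q-1$. As $\chi_\varepsilon$ is bounded, it remains to show that its average over every box tends to

$$\prod_{p\text{ prime}}(1-p^{-k})(1-p^{1-k})=\frac1{\zeta(k)\zeta(k-1)} .$$

This density is known [12], and we recall the sieve argument. The integer vectors $v_j=s_j/\varepsilon$ generate $\mathbb Z^2$ exactly when they have rank two modulo every prime. The primes $p\le P$ contribute the partial product. For the others, we count in a cube with entries bounded by $N=O(1/\varepsilon)$.

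The primes $P<p\le N$ exclude a fraction $O(\sum_{p>P}p^{1-k})$. The event $\det(v_1,v_2)=0$ has frequency $O(1/N)$. Outside it, at most two primes $p>N$ divide $\det(v_1,v_2)$. For each of them $v_1\not\equiv0 \pmod p$, so $p$ divides $\det(v_1,v_3)$ for a fraction $O(1/N)$ of the vectors $v_3$. Let $\varepsilon\to0$ and then $P\to\infty$. ∎

## 6. Re-illuminating schemes

To use Theorem 4.5 we need upper bounds for $R_c$.

**Lemma 6.1.** *Let $d_1,\dots,d_k$ be steps with*

$$W_R\subseteq\bigcup_i\,(W_R-d_i).\tag{7}$$

*Suppose that they lie in a group generated by nonresonant vectors, and that no nontrivial combination of them with nonnegative integer coefficients vanishes. Then $R_c\le R$.*

*Proof.* By (7), from any point of $W_R$ we can add one $d_i$ after another without leaving $W_R$. The points visited are distinct. By Lemma 2.2, each line contains only finitely many of them. So no orbit is thin, and Lemma 2.1 applies. ∎

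**Theorem 6.2.** *Let $\mathcal T$ be generic.*

1. *If $R>R_c$, then every point of the mask lands, in some exposure, on an area lit by another exposure.*
2. *Suppose the exposures can be ordered so that every point of the mask lands, in some exposure, on an area lit by an earlier exposure. Then $R\ge R_c$.*

*In particular, $R\ge R_c$ if one block $W_R+t_j$ is contained in the union of the others.*

*Proof.* Part (1) says that no orbit is a single point.

The hypothesis of (2) is (7) for the steps $t_j-t_k$ with $k$ earlier than $j$. Since $t_1,\dots,t_{Q-1}$ are independent over $\mathbb Z$, there is a homomorphism that sends each $t_j-t_k$ to the difference of the exposure times. It is positive on the chosen steps, so Lemma 6.1 applies.

For the last assertion, place the covered block last. ∎

The necessary condition and the sufficient condition differ only in the word "earlier". They give a precise form to the 50% rule. Two blocks at distance $\|d\|$ have overlap ratio $1-\|d\|/(2R)$. By (5), $R>R_c$ requires *some* pair to overlap by more than 50%. Conversely, a few such pairs suffice, however small the other overlaps are.

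**Example 6.3.** For the square, (7) holds for any four steps of norm less than $R$, one in each open quadrant. Indeed, each step moves the opposite closed quadrant of $W_R$ into $W_R$.

For the disc, let $\ell<R$ and choose $\gamma>0$ with $\ell<2R\cos(\pi/3+\gamma)$. Take three steps of length at most $\ell$ whose directions are within $\gamma$ of three directions $2\pi/3$ apart. For each $x\in W_R$, one of them satisfies

$$|x+d|^2\le|x|^2+|d|^2-2|x||d|\cos(\pi/3+\gamma).$$

The right side is convex in $|x|$ and is less than $R^2$ at $|x|=0$ and at $|x|=R$. So (7) holds.

In both cases the ordering in Theorem 6.2 exists if the steps come from disjoint pairs of positions, or if they all have the form $t_j-t_k$ with the same $j$. In particular, four circular exposures can suffice.

## 7. Fermat spiral

Identify $\mathbb R^2$ with $\mathbb C$ and use the Euclidean norm. The Fermat spiral is

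$$t_k=\sqrt k\,w^k,\qquad w=e^{2\pi\mathrm i\alpha},\qquad \alpha=\phi^{-2},\qquad \phi=\frac{1+\sqrt5}2 .$$

It has one position per area $\pi$, so an object point is exposed $R^2$ times on average. Let $\mathcal T_{K,Q}=\{t_k:K\le k<Q\}$ and $R_*^2=2\pi/\sqrt5\approx2.81$.

**Theorem 7.1.** *For every $K\ge0$ we have $\lim_{Q\to\infty}R_c(\mathcal T_{K,Q})\le R_*$, and*

$$\lim_{K\to\infty}\lim_{Q\to\infty}R_c(\mathcal T_{K,Q})=R_* .$$

*If $R>R_*$ and $Q$ is large, Theorem 4.5 applies to the full spiral $\mathcal T_{0,Q}$. Its fine realizations are then complete whenever $\Lambda=\mathbb G$.*

By (5), small perturbations of the square and hexagonal rasters need mean coverage at least about $\pi\approx3.14$ and $2\pi/\sqrt3\approx3.63$. The spiral thus needs less overlap than either, as was suggested in [11] and left open in [7, §9]. Nearest-neighbor distances in the spiral were studied by Ridley [13]; we include the calculation that we need.

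*Proof.* The Fibonacci numbers satisfy $F_n\alpha-F_{n-2}=(-1)^n\phi^{-n}$ and $F_n\phi^{-n}\le1/2$ for $n\ge2$, and $F_n\phi^{-n}\to1/\sqrt5$. We also use the classical fact that $\liminf_{q\to\infty}q\operatorname{dist}(q\alpha,\mathbb Z)=1/\sqrt5$. For $q=k-j>0$,

$$|t_k-t_j|^2=(\sqrt k-\sqrt j)^2+4\sqrt{jk}\,\sin^2(\pi q\alpha).\tag{8}$$

*Upper bound.* Let $R_*<\ell<R$ and take $\gamma$ from Example 6.3. Choose positive integers $n_1<n_2<n_3$ with $n_2-n_1\ne n_3-n_2$ such that $\arg w^{n_l}$ is within $\gamma/2$ of $2\pi l/3$. For even $n$, put

$$F=F_n,\qquad k_l=\Big\lfloor\frac{\sqrt5F^2}{4\pi}\Big\rfloor+n_l,\qquad d_l=t_{k_l+F}-t_{k_l}.$$

As $n\to\infty$,

$$w^{-k_l}d_l=\big(\sqrt{k_l+F}-\sqrt{k_l}\big)+\sqrt{k_l+F}\,(w^F-1)\longrightarrow(1+\mathrm i)\sqrt{\pi/\sqrt5}.$$

The limit has modulus $R_*$. For large $n$ we therefore have $k_1\ge K$, and $d_1,d_2,d_3$ satisfy (7) by Example 6.3.

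Since $\bar w=w^{-1}$, each determinant $\det(d_j,d_l)=\operatorname{Im}(\bar d_jd_l)$, $j<l$, is a Laurent polynomial in $w$ with algebraic coefficients. Its top degree is exactly $n_l-n_j+F$, and these three degrees are distinct. By the Gelfond–Schneider theorem, $w=(-1)^{2\alpha}$ is transcendental. Hence $d_1,d_2,d_3$ are nonresonant. Lemmas 2.2 and 6.1 give $R_c(\mathcal T_{K,Q})\le R$ for $Q>k_3+F$.

*Lower bound.* By (8) and the arithmetic-geometric mean inequality,

$$|t_k-t_j|^2\ge\frac{4(jk)^{1/4}}{\sqrt j+\sqrt k}\;q\,|\sin(\pi q\alpha)|.$$

Suppose that $j\to\infty$ while $|t_k-t_j|$ stays bounded. Then (8) forces $k/j\to1$ and $\sin(\pi q\alpha)\to0$, so $q\to\infty$. The right side is therefore at least $2\pi/\sqrt5-o(1)$. Now apply (5).

*Connectivity.* It suffices to join each $t_k$, $k\ge1$, to an earlier position at distance less than $2R_*$. For $k\le6$, use $t_0$. For $k\ge7$, choose a Fibonacci number $F$ with $\pi k/2\le F^2\le2\pi k$. This is possible because consecutive ratios are at most 2. Then $F\le k$, and (8) gives

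$$|t_k-t_{k-F}|^2\le\frac{F^2}k+\frac{\pi^2k}{F^2}\le\frac{5\pi}2<4R_*^2 .$$

Finally, every scan is transversal for the disc. ∎

## 8. Conclusion and discussion

At fine resolution, a generic connected scan with $R\ne R_c$ can fail for only two reasons. Some part of the mask may exchange information with only finitely many other parts, or the pixel positions may lie on a proper sublattice. The first obstruction is geometric and the second is arithmetic. No special relations among the positions have to be designed, because the short returns used in Proposition 4.3 arise by themselves.

The results have limits. Nothing is claimed at $R=R_c$. The resolution $\delta$ is determined by finitely many chains, but we have no bound for it in terms of $|R-R_c|$ alone. The constant $R_*$ is sharp for the spiral away from its center; for the full spiral we have proved only an upper bound. Finally, the data are noiseless, and Theorem 4.5 excludes a null set of objects. For a specific nonvanishing object, Proposition 4.3 gives the same conclusion whenever (2) is known by other means, as in [7, Theorem 3.3].

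## Appendix A. Proof of Theorem 4.4

We use the following result of Hayes [10] and Fannjiang [5]; see [7, Proposition 2.3 and Corollary 2.4].

> Let $E\subset\mathbb Z^2$ be finite and not contained in a line. For almost every $\psi\in\mathbb C^E$, each finitely supported array with the same Fourier intensity is a unimodular multiple of a translate of $\psi$ or of its twin $\overline{\psi(-\,\cdot)}$.

Choose $R^-\in(R_c,R)$ with $\Gamma_{R^-}=\Gamma_R$. Take $\delta$ small enough for Proposition 4.3 at radius $R^-$, and so that $\|(\varepsilon,0)\|<R-R^-$ and $\mathcal M^0$ is not contained in a line. Since $R_c<\infty$, the scan $\mathcal T$ does not lie on two parallel lines. This is an open condition. We may therefore also assume that the $s_j$ are distinct and do not lie on two parallel lines.

For almost every $f$, the quoted result applies to each $\psi_j$, and $\psi_j$ has support $\mathcal M^0=-\mathcal M^0$. A finite set contains no nontrivial translate of itself. So, for each $j$,

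$$\nu(x)g(x+s_j)=e^{\mathrm i\theta_j}\psi_j(x)\quad\text{or}\quad e^{\mathrm i\theta_j}\overline{\psi_j(-x)},\qquad x\in\mathcal M^0 .$$

Put $\sigma_j=1$ in the first case and $\sigma_j=-1$ in the second. Let $V$ be the space of real arrays $(x,j)\mapsto A(x)+H(x+s_j)$, with arbitrary functions $A$ on $\mathcal M^0$ and $H$ on $\mathcal M$. Taking logarithms of moduli shows that $\Phi=\ln|f|$ satisfies

$$\big(\ln|\mu(\sigma_jx)|+\Phi(s_j+\sigma_jx)\big)_{x,j}\in V .$$

For fixed $\mu$ and $\sigma$, this is an affine condition on $\Phi$. It holds only on a null set, unless

$$\big(\Phi(s_j+\sigma_jx)\big)_{x,j}\in V\qquad\text{for every }\Phi:\mathcal M\to\mathbb R.\tag{9}$$

There are finitely many sign patterns, so it suffices to refute (9) when some $\sigma_j=-1$.

**Claim.** *If $(\xi_j\cdot x+c_j)_{x,j}\in V$ with $\xi_j\in\mathbb R^2$, then the first coordinate $\xi_{j,1}$ is an affine function of $s_j$.*

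To see this, let $\Delta$ be the forward difference by $(\varepsilon,0)$. For $x\in W_{R^-}\cap\mathbb L$,

$$\Delta H(x+s_j)=-\Delta A(x)+\varepsilon\xi_{j,1}.$$

This is a real solution of (3) at radius $R^-$. By Proposition 4.3, $\varepsilon(\xi_{j,1}-\xi_{0,1})=\rho(s_j)$ for a homomorphism $\rho:\Lambda\to\mathbb R$. Such a homomorphism extends to a linear function on $\mathbb R^2$, which proves the claim.

**Case (i): both signs occur.** Take $\Phi(y)=y_1$ in (9). By the claim, $\sigma_j$ is a nonconstant affine function of $s_j$. Its two level sets are parallel lines containing all the $s_j$, a contradiction.

**Case (ii): all $\sigma_j=-1$.** Let $\Phi$ be a homogeneous cubic polynomial. Then

$$\Phi(s-x)=\Phi(s+x)-2\Phi(x)-2x\cdot\nabla\Phi(s).$$

The first two terms on the right give an array in $V$. So (9) and the claim show that $\partial_1\Phi(s_j)$ is an affine function of $s_j$.

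Every quadratic form is $\partial_1\Phi$ for some such $\Phi$. The restrictions of the affine functions to $\{s_j\}$ are therefore closed under multiplication. They contain the constants and separate points, so they comprise all functions on $\{s_j\}$. Hence $Q\le3$, and the $s_j$ again lie on two parallel lines, a contradiction.

Thus, for almost every $f$, all $\sigma_j=1$, which is (2). ∎
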